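# Optimal Fast Rates for the Integrality Distance of LP Relaxations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A structured predictor labels many variables at once by maximizing a joint score. This maximization, known as MAP inference, is intractable in general, so it is often replaced by a *linear programming (LP) relaxation*. London, Meshi and Weller [12] proposed to judge a relaxation by its *integrality distance*, the normalized Manhattan distance between the relaxed and exact solutions. (See Meshi et al. [13] for the related question of tightness.) Let $I(w)$ denote the expected integrality distance of weights $w\in\mathbb R^d$. For $m$ training examples, features of norm at most $B$ and weights of norm at most $R$, the main theorem of [12] asserts that, with high probability,

$$I(w)\le \big(\text{empirical ramp or hinge loss relative to the exact MAP states}\big)+O\Big(\sqrt{d\ln(mBR)/m}\Big). \tag{1}$$

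Its computable form, which supports the conclusion that max-margin training controls the integrality distance, is

$$I(w)\le 2\,\big(\text{empirical hinge loss relative to the true labels}\big)+O\Big(\sqrt{d\ln(mBR)/m}\Big). \tag{2}$$

Several other results can be used to bound the error in Equation 2. Margin bounds for structured prediction [4, 14] refine the complexity term but keep the rate $m^{-1/2}$. Stability [1] gives the same rate once the regularizer is tuned against a fixed comparator. Faster rates are known under smoothness or strong convexity [11], and for noiseless data [6]. The closest result for general convex losses is due to Carmon et al. [2], who show that $\tilde O(d/\epsilon+1/\epsilon^2)$ examples suffice for every empirical minimizer to have excess risk $\epsilon$. The term $1/\epsilon^2$ is unavoidable for the excess convex risk. Van der Hoeven [16] and Sakaue et al. [15] avoid such a term by exploiting the gap between a surrogate loss and the target loss. Their guarantees concern online algorithms with specially designed randomized decoders.

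In this paper, we show that ordinary max-margin training, with ordinary LP inference, satisfies Equation 2 with *no dimension or norm under the square root*. Every minimizer $w$ of the training objective $J$ with $\|w\|\le R$ satisfies, with probability $1-\delta$,

$$I(w)\le 2J(w)+O\left(\frac{d\ln(2+BR)+\ln(2/\delta)}{m}+\sqrt{\frac{J(w)\ln(2/\delta)}{m}}\right).$$

In expectation the error is just $O(d\ln(2+BR)/m)$. We assume neither separability nor any noise condition, and the leading factor is still 2. The number of examples needed for expected error $\epsilon$ thus falls from $\tilde O(d/\epsilon^2)$ to $O(d\ln(2+BR)/\epsilon)$. Our main result, Theorem 2, also covers approximate minimizers, and Theorem 3 gives matching lower bounds.

We also settle the status of Equation 1. As stated, it is false. We prove that its hinge version holds with a factor of 2 and a smaller error term, that no smaller factor works, and that no constant factor rescues its ramp version.

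## 2 Preliminaries

We use the setting of [12]. An input $x$ is to be assigned a labeling $y\in\prod_{i=1}^n\mathcal Y_i$, where each $\mathcal Y_i$ is finite. Labelings correspond to the vertices of the *marginal polytope* $\mathcal M$, and we call these vertices *integral*. Let $\mathcal M_L\supseteq\mathcal M$ be any polytope whose unary blocks $\mu_1,\dots,\mu_n$ are probability vectors. The standard example is the *local marginal polytope* of a pairwise model, in which each edge carries a joint distribution consistent with its two unary blocks.

The score of $\mu$ is $\theta(x;w)\cdot\mu=w\cdot f(x,\mu)$, where $f(x,\mu)\in\mathbb R^d$ is linear in $\mu$. We write $\mu_I(x;w)$ for an integral maximizer and $\mu_L(x;w)$ for a maximizer over $\mathcal M_L$. Ties may be broken in any measurable way. The vertex of the true labeling is $\mu_T$.

Norms are Euclidean unless marked. We assume that $\|f(x,\mu)\|\le B$ for all $x$ and all $\mu\in\mathcal M_L$. (This is stated in [12] for integral $\mu$, but the proof there uses it on $\mathcal M_L$.) Let $W=\{w:\|w\|\le R\}$, and let

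$$\kappa\triangleq\frac{d\ln(2+BR)}{m},\qquad \kappa_\delta\triangleq\kappa+\frac{\ln(2/\delta)}{m}.$$

The training set $S$ consists of $m$ independent examples $z^{(i)}=(x^{(i)},\mu_T^{(i)})$ from a distribution $P$. For a function $h$ of an example, $Ph$ is its expectation and $P_mh$ is its average on $S$. The letters $C$ and $c$ denote positive absolute constants, whose values may change between occurrences.

## 3 Structured Loss Functions

Distances are measured on the unary blocks, by

$$D_1(\mu,\mu')\triangleq\frac1{2n}\sum_{i=1}^n\|\mu_i-\mu_i'\|_1\in[0,1].$$

If $\nu$ is the vertex of a labeling $y$, then $D_1(\nu,\mu)=\frac1n\sum_i(1-\mu_i(y_i))$. The quantity to be bounded is

$$I(w)\triangleq\mathbb E_x\big[D_1(\mu_L(x;w),\mu_I(x;w))\big].$$

For an integral reference $\nu$, the relaxed *hinge*, *perceptron* and *ramp* losses are

$$\begin{aligned}
L_h(w,x,\nu)&\triangleq\max_{\mu\in\mathcal M_L}\ D_1(\nu,\mu)+\theta\cdot(\mu-\nu),\\
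L_p(w,x,\nu)&\triangleq\max_{\mu\in\mathcal M_L}\ \theta\cdot(\mu-\nu),\\
L_r(w,x,\nu)&\triangleq\max_{\mu\in\mathcal M_L}\ D_1(\nu,\mu)+\theta\cdot(\mu-\mu_L).
\end{aligned}$$

They satisfy $L_h=L_r+L_p$. The hinge and perceptron losses are nonnegative, convex and $2B$-Lipschitz in $w$. The ramp loss is $4B$-Lipschitz, and $D_1(\nu,\mu_L)\le L_r\le1$. When $\nu=\mu_T$, we regard the three losses as functions of the example and denote them by $\ell_w$, $s_w$ and $r_w$, respectively.

The following lemma refines the triangle inequality argument of [12].

**Lemma 1.** *For any $w$, $x$ and integral $\nu$, with all losses evaluated at $(w,x,\nu)$,*

$$D_1(\mu_L,\mu_I)\le L_r+\min\{1,L_h\}\le 2L_r+\min\{1,L_p\}.$$

The proof is in Appendix A.1. Since $2L_h=2L_r+2L_p$, a bound in terms of $2L_h$ has one copy of the perceptron loss to spare. Section 5 will use that copy to pay for overfitting.

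## 4 Generalization Bound

The exact MAP state is a discontinuous function of the weights. The proof of Equation 1 in [12] applies a PAC-Bayes inequality to the loss $w'\mapsto L_r(w',x,\mu_I(x;w))$. This loss depends on the learned vector $w$, whereas the inequality requires a loss that is fixed before the data are drawn. Our first theorem, proved in Appendix A.2, permits arbitrary dependence of the references on the weights and the data.

**Theorem 1.** *For any $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For every $w\in W$ and all integral $\nu^{(1)},\dots,\nu^{(m)}$,*

$$I(w)\le \hat L+C\Big(\sqrt{\hat L\,\kappa_\delta}+\kappa_\delta\Big),\qquad\text{where }\ \hat L\triangleq\frac1m\sum_{i=1}^m(L_r+L_h)(w,x^{(i)},\nu^{(i)}).$$

Here $\hat L$ is at most twice the empirical hinge loss. Taking the references to be the exact MAP states gives the corrected form of Equation 1. Taking them to be roundings of $\mu_L$ gives a bound that needs neither labels nor exact inference. The next result shows that the correction is necessary.

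**Proposition 1.** *Let $\alpha\in(0,1)$ and $m\ge1$. For each of (a) and (b) below, there is a pairwise model with the local marginal polytope, $d=3$, $B=8$ and $R=\sqrt2$, and a distribution on inputs, with the following property. With probability at least $1-\alpha$, some $w\in W$ has $I(w)\ge1-\alpha$, although every training input satisfies*

*(a) $L_h(w,x,\mu_I(x;w))\le\frac12+\alpha$;*

*(b) $L_r(w,x,\mu_I(x;w))\le\alpha$.*

The error term of Equation 1 vanishes on these models as $m$ grows. Hence its hinge version fails with any coefficient below 2, and its ramp version fails with every constant coefficient. The construction (Appendix A.3) does not rely on tie-breaking.

## 5 Fast Rates for Max-margin Training

Max-margin training with relaxed inference minimizes

$$J(w)\triangleq P_m\ell_w+\lambda\|w\|^2,$$

where $\lambda\ge0$ is fixed and may be zero. Call $w$ *$\Delta$-optimal* if $w\in W$ and $J(w)\le J(v)+\Delta$ for all $v$ with $\|v\|\le2R$. A global minimizer that lies in $W$ is $0$-optimal. More generally, a duality gap certifies a value of $\Delta$.

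Our analysis tests the optimality of $w$ against the *sum* $w+u$ of two weight vectors.

**Lemma 2.** *For all $w,u\in\mathbb R^d$, on every example,*

$$\ell_{w+u}\le \ell_w+s_u-(r_w-r_u)_+ .$$

The proof is in Appendix A.4. Adding $u$ thus collects every improvement that $u$ offers in ramp loss, at the price of the perceptron loss of $u$. If $w$ is optimal, these improvements must be small on average over the sample. This leads to our main result.

**Theorem 2.** *Fix $\lambda\ge0$, $\Delta\ge0$ and any distribution $P$.*

*(a) For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $\Delta$-optimal $w$ satisfies*

$$I(w)\le 2J(w)+C\left(\kappa_\delta+\sqrt{\Delta\,\kappa_\delta}+\sqrt{\frac{J(w)\ln(2/\delta)}{m}}\right). \tag{3}$$

*(b) If a learning rule always returns a $\Delta$-optimal vector $\hat w$, then*

$$\mathbb E\,I(\hat w)\le 2\,\mathbb E\,J(\hat w)+C\big(\kappa+\sqrt{\Delta\,\kappa}\big). \tag{4}$$

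*(c) Both statements also hold for the prediction error $\mathbb E_z\,D_1(\mu_T,\mu_L)$ in place of $I$, with $J$ in place of $2J$.*

The dimension now appears under a square root only when multiplied by the *optimization error* $\Delta$. Once the objective is solved to accuracy $\kappa$, that term is absorbed. At the other extreme, take $\lambda=0$ and $\Delta=\frac12$. Every $w\in W$ with $J(w)\le\frac12$ is then $\Delta$-optimal, and every other $w$ has $I(w)\le1\le2J(w)$. So Theorem 2 contains Equation 2 for all $w\in W$, up to the constant in the error term, with $\ln(2+BR)$ in place of $\ln(mBR)$.

The proof (Appendix A.5) compares $w$ with an auxiliary random vector whose distribution depends on the sample only through the perceptron loss. A correlation inequality shows that this vector overfits very little, and Lemma 2 shows that its ramp loss is close to that of $w$. The idea of paying for estimation error with a surrogate gap comes from [16, 15]. The use of optimality to produce a nonnegative quantity with small empirical mean parallels the use of Bregman divergences in [2].

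For $\lambda>0$, the minimizer of $J$ satisfies $\lambda\|\hat w\|^2\le J(0)\le1$. Also, $\mathbb E J(\hat w)\le\mathbb E J(u)$ for each fixed $u$. Equation 4 with $R=\lambda^{-1/2}$ and $\Delta=0$ therefore gives the following.

**Corollary 1.** *For $\lambda>0$, the minimizer $\hat w$ of $J$ satisfies*

$$\mathbb E\,I(\hat w)\le 2\inf_{u\in\mathbb R^d}\big\{P\ell_u+\lambda\|u\|^2\big\}+\frac{C\,d\ln(2+B/\sqrt\lambda)}{m}.$$

For example, $\lambda=1/(mU^2)$ competes with every $u$ of norm at most $U$, with error $O(d\ln(2+mBU)/m)$. The corresponding error from a stability analysis is $O(BU/\sqrt m)$.

The next theorem, proved in Appendix A.6, shows that Theorem 2 is sharp.

**Theorem 3.** *Let $\lambda=0$. The following are realized by pairwise models with the local marginal polytope.*

*(a) Let $d\ge3$, $\Delta\in[0,\frac12]$ and $\kappa\le1$, and let $BR$ exceed a sufficiently large absolute constant. There are a model, a distribution and a rule returning $\Delta$-optimal vectors $\hat w$ such that*

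$$I(\hat w)-2J(\hat w)\ge c\big(\kappa+\sqrt{\Delta\,\kappa}\big)$$

*holds with probability at least $\frac12$, and also in expectation.*

*(b) Let $\Delta,\alpha>0$ and $p\in(0,1]$. There are a model with $d=1$, $B=9$ and $R=1$, a distribution, and a weight $w$ that is $\Delta$-optimal on every sample, such that $I(w)=p$ and $\hat p\le2J(w)\le\hat p+\alpha$. Here $m\hat p$ is binomial with parameters $m$ and $p$.*

Part (b) with $p=1$ shows that the factor 2 cannot be reduced, however small the tolerance $\Delta>0$. With $p\le\frac12$, it shows that the last term of Equation 3 is the unavoidable fluctuation of a single sample mean.

## 6 Rounding a Fractional Solution

Let $\mu_R$ be the labeling that gives each variable a label of largest mass under $\mu_L$. For variables with $k$ labels, London et al. [12] transfer their bounds to $\mu_R$ at the cost of a factor $k$. The familiar argument for plurality votes (Appendix A.7) reduces this factor to 2.

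**Lemma 3.** *For any label sets, $D_1(\mu_R,\mu_I)\le2D_1(\mu_L,\mu_I)$.*

All of our upper bounds on $I$ therefore apply to the rounded solution after doubling.

## 7 Discussion

For max-margin training, the worst-case expected excess of the integrality distance over twice the training objective has order $\kappa+\sqrt{\Delta\kappa}$, in the parameter range of Theorem 3. The upper bound holds for every outer bound on the marginal polytope, and it does not involve the number of variables or labels. The term $\sqrt{d/m}$ in Equation 2 is thus the price of covering weight vectors that training would not return.

We have not optimized the absolute constants, so the improvement is one of rates. When $d$ is very large, dimension-free bounds may be preferable. Our lower bounds use three variables with large label sets, and better bounds may hold for restricted families such as binary pairwise models.

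## A Supplemental Material

The proofs appear in the order of the statements.

### A.1 Proof of Lemma 1

Substituting $\mu=\mu_L$ in the ramp loss gives $D_1(\nu,\mu_L)\le L_r$. Since $\nu$ is integral, $\theta\cdot(\mu_I-\nu)\ge0$. Substituting $\mu=\mu_I$ in the hinge loss therefore gives $D_1(\nu,\mu_I)\le\min\{1,L_h\}$. The triangle inequality yields the first bound. The second follows from $\min\{1,L_r+L_p\}\le L_r+\min\{1,L_p\}$. □

### A.2 Proof of Theorem 1

We need a relative deviation bound without a factor of $\ln m$. It follows from a standard bracketing and chaining argument, which we include for completeness.

**Lemma 4.** *Let $\{h_v\}$ be $[0,1]$-valued functions indexed by a subset of a ball of radius $R'$ in $\mathbb R^p$, with $|h_v-h_{v'}|\le G\|v-v'\|$ pointwise. For $t>0$, let $\xi=C(p\ln(2+GR')+t)/m$. With probability at least $1-e^{-t}$, every $h$ in the family satisfies*

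$$|(P-P_m)h|\le\sqrt{\xi\,Ph}+\xi. \tag{5}$$

*Proof.* For $j\ge0$, take a $(2^{-j}/G)$-net of the index set of size $N_j\le(1+2^{j+1}GR')^p$. Given $h=h_v$, let $v_j$ be a nearest net point and put $h^j=(h_{v_j}-2^{-j})_+$. Then $h^0=0$ and

$$0\le h^j\le h\le h^j+2^{1-j}.$$

Hence $h=\sum_{j\ge1}g_j$ uniformly, where $g_j=h^j-h^{j-1}$ satisfies $|g_j|\le\min\{2^{2-j},h\}$. In particular, $Pg_j^2\le2^{2-j}Ph$.

At most $N_jN_{j-1}$ functions occur as $g_j$. Set $t_j=t+\ln(2^{j+1}N_jN_{j-1})$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$, all of them satisfy

$$|(P-P_m)g_j|\le\sqrt{2t_j\,Pg_j^2/m}+2^{3-j}t_j/m .$$

Since $t_j\le Cj\,(p\ln(2+GR')+t)$, summing over $j$ proves the lemma. □

By the arithmetic-geometric mean inequality, Equation 5 implies, for every $\gamma\in(0,1]$,

$$Ph\le\tfrac43P_mh+3\xi\le2P_mh+3\xi,\qquad |(P-P_m)h|\le\gamma Ph+2\xi/\gamma. \tag{6}$$

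To prove Theorem 1, define

$$\varphi_w(x)=\min\Big\{1,\ \min_{\nu\text{ integral}}(L_r+L_h)(w,x,\nu)\Big\}.$$

These functions take values in $[0,1]$ and are $6B$-Lipschitz in $w$. Lemma 1 gives $I(w)\le P\varphi_w$, and $P_m\varphi_w\le\hat L$ for every choice of references. Lemma 4 applies with $\xi\le C\kappa_\delta$, and Equations 5 and 6 give

$$P\varphi_w\le\hat L+\sqrt{\xi(2\hat L+3\xi)}+\xi .$$

This proves the theorem. □

### A.3 Proof of Proposition 1

All of our lower bounds use one family of models. It combines a frustrated triangle with weight vectors in convex position, a device used in lower bounds for multiclass learning [5] and stochastic convex optimization [7].

Let $n\ge9$ be odd. Let $\mathcal T$ be a finite set with an involution $\tau$. Call $t\in\mathcal T$ *plain* if $\tau t=t$, and *split* otherwise. Each label $t$ has a pattern $\pi_t\in\{0,1\}^{n-3}$ and a vector $g_t(x)\in\mathbb R^d$, both constant on the orbits of $\tau$. There is a plain label $0$ with $\pi_0=0$ and $g_0=0$.

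The model has three variables $v_1,v_2,v_3$ with label set $\mathcal T$, joined in a triangle. It also has $n-3$ binary leaves, each joined to $v_1$. A triangle edge is *violated* by $(t,t')$ if $t'\ne\tau t$. The edge to leaf $i$ is violated by $(t,y_i)$ if $y_i\ne\pi_t(i)$. Let $\operatorname{pen}(\mu)$ be twice the total mass of violations on the triangle edges, plus $1/n$ times the total mass of violations on the leaf edges. Define

$$f(x,\mu)=\sum_t\mu_{v_1}(t)\,g_t(x)-\operatorname{pen}(\mu)\,(1,0,\dots,0).$$

Then $\|f(x,\mu)\|\le7+\max_t\|g_t(x)\|$. For plain $t$, let $\mu^t$ be the labeling with $v_1=v_2=v_3=t$ and leaves $\pi_t$.

**Lemma 5.** *Suppose that the first coordinate of $w$ is 1, and that $\sigma_t\triangleq w\cdot g_t(x)\le1$ for all $t$.*

*(i) If $t$ is the unique best plain label, then $\mu_I=\mu^t$.*

*(ii) The LP value is $\max_t\sigma_t$. If only the orbit of $t$ attains it, then $\mu_L$ supports $v_1,v_2,v_3$ on that orbit and assigns $\pi_t$ to the leaves.*

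*(iii) $L_h(w,x,\mu^0)\le\max\big\{0,\ \max_{t\ne0}\,[\sigma_t+(3+\|\pi_t\|_1)/n]\big\}$.*

*Proof.* (i) A labeling in which $v_1$ is split violates a triangle edge, because the cycle is odd. Its score is at most $-1$, which is below that of $\mu^0$. A labeling with plain $v_1=t$ scores at most $\sigma_t$, with equality only for $\mu^t$.

(ii) The score of $\mu$ is $\sum_t\mu_{v_1}(t)\sigma_t-\operatorname{pen}(\mu)\le\max_t\sigma_t$. To attain $\sigma_t$, make each triangle edge uniform on $\{(t,\tau t),(\tau t,t)\}$ and set the leaves to $\pi_t$. Consequently, any maximizer has no violations and supports $v_1$ on the best labels.

(iii) If $v_1=0$, then $v_2$ and $v_3$ can be nonzero only through violations on their edges to $v_1$. Similarly, a leaf can differ from the pattern of $v_1$ only through a violation. Thus

$$D_1(\mu^0,\mu)\le\sum_{t\ne0}\mu_{v_1}(t)\,\frac{3+\|\pi_t\|_1}{n}+\operatorname{pen}(\mu).$$

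Adding the score of $\mu$ proves the claim. □

The *standard patterns* put ones on the first half of the leaves for each nonzero plain label, and on the second half for each split label. With these patterns, $D_1(\mu_L,\mu_I)=1$ whenever exact inference selects a nonzero plain label and the LP selects a split orbit. Moreover, if all $\sigma_t\le2/n$, then

$$L_h(w,x,\mu^0)\le\tfrac12+\tfrac4n. \tag{7}$$

We now prove the proposition. Take $n\ge4/\alpha$. Choose $K\ge2$ distinct unit vectors $c_1,\dots,c_K\in\mathbb R^2$, let $\rho$ be their minimum distance, and put $w_b=(1,c_b)$. An input is a random set $x\subseteq\{1,\dots,K\}$ that contains each index independently with probability $1-\alpha$. If $K$ is large enough, then with probability at least $1-\alpha$ some index $b$ belongs to no training input. Fix such a $b$.

Use plain labels $0,1,\dots,K$ and one split orbit $*$. Set

$$g_a(x)=\tfrac1n\big(\tfrac{\rho^2}{4}-1,\ c_a\big)\ \text{ if }a\in x,\qquad g_a(x)=\big(-\tfrac1n,0,0\big)\ \text{ otherwise}.$$

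Since $c_a\cdot c_b\le1-\rho^2/2$ for $a\ne b$, all labels $a\notin\{0,b\}$ have negative scores under $w_b$. Label $b$ has score $\rho^2/(4n)\in(0,1/n]$ if $b\in x$, and a negative score otherwise. Thus $\mu_I=\mu^0$ on every training input, while $\mu_I=\mu^b$ with probability $1-\alpha$ on a new input.

For (a), use the standard patterns and $g_*=(2/n,0,0)$. The LP always selects $*$, so $I(w_b)\ge1-\alpha$. Equation 7 bounds the training hinge loss.

For (b), use $\pi_*=0$, $\pi_a=(1,\dots,1)$ for $a\ge1$, and $g_*=(1,0,0)$. Again the distance is 1 whenever $b\in x$. On a training input, Lemma 5 gives $L_h\le1+3/n$ and $L_p=1$, so $L_r\le3/n$.

In both cases $\|g_t\|\le1$, so $B=8$ suffices. □

Sharing weights between factors is not essential to this counterexample. Giving each factor its own copy of $w$ changes $d$, $B$ and $R$ by amounts that depend only on $n$, and $n$ depends only on $\alpha$.

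### A.4 Proof of Lemma 2

The maximum of a sum is at most the sum of the maxima. Grouping $D_1$ with the score under $w$ gives $\ell_{w+u}\le\ell_w+s_u$. Grouping it with the score under $u$ gives

$$\ell_{w+u}\le\ell_u+s_w=\ell_w+s_u-(r_w-r_u).$$

Take the smaller of the two bounds. □

### A.5 Proof of Theorem 2

Fix a number $\gamma\in(0,1]$, to be chosen at the end independently of the sample. Put $\beta=\gamma m/12$ and

$$\omega(u)=\exp\big(-\beta\,Pr_u-24\beta\lambda\|u\|^2\big),\qquad k_u(z)=e^{-\gamma s_u(z)},\qquad V_u=P(1-k_u).$$

For a finite multiset $S'$ of examples, of any size, let $Q_{S'}$ be the distribution on $W$ with density

$$q_{S'}(u)=\frac{\omega(u)}{Z(S')}\prod_{z\in S'}k_u(z),$$

where $Z(S')$ is the normalizing constant. This distribution is used only in the analysis. Gibbs distributions built from the population risk go back to Catoni [3], and the stability argument in part (i) below is of a familiar type [e.g., 9].

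Since $k_u\le1$, adding examples cannot increase $Z$. In particular,

$$q_{S'\cup\{z\}}(u)\ge q_{S'}(u)\,k_u(z). \tag{8}$$

We first show that a draw from $Q_S$ overfits very little.

**Lemma 6.** *(i) $\ \mathbb E_S\,\mathbb E_{u\sim Q_S}\big[(P-P_m)r_u-2V_u\big]\le0$.*

*(ii) Let $\Lambda\ge1$. With probability at least $1-4e^{2-\Lambda}$ over $S$, the set of $u$ satisfying*

$$(P-P_m)r_u\le2V_u+3\sqrt{\Lambda\,Pr_u/m} \tag{9}$$

*has $Q_S$-measure at least $3/4$.*

*Proof.* (i) Let $z$ be a fresh example and $S^+=S\cup\{z\}$. By exchangeability, $r_u(z)-P_mr_u$ has mean zero when $u\sim Q_{S^+}$. By Equation 8, the total variation distance between $Q_S$ and $Q_{S^+}$ is at most $\mathbb E_{u\sim Q_S}[1-k_u(z)]$. Since $r_u(z)-P_mr_u\in[-1,1]$, replacing $Q_{S^+}$ by $Q_S$ changes its mean by at most twice this distance. Averaging over $z$ and $S$ proves (i).

(ii) We use the Harris–FKG inequality for Poisson processes [10, Theorem 20.4]. It states that if $F$ and $G$ are square-integrable functions of a Poisson process, with $F$ nonincreasing and $G$ nondecreasing under the addition of points, then $\mathbb E[FG]\le\mathbb EF\,\mathbb EG$.

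Let $\Pi$ consist of $N$ independent examples, where $N$ is Poisson with mean $m$. Fix $u$ and a number $t=t_u\ge m^{-1/2}$, and write $\bar r=Pr_u$. Let $\Pi_u$ be a Poisson process with intensity $m\,k_u\,dP$. Conditioning on the number of points shows that, for every nonnegative $F$,

$$\mathbb E[q_\Pi(u)F(\Pi)]=\omega(u)\,e^{-mV_u}\,\mathbb E\big[F(\Pi_u)/Z(\Pi_u)\big]. \tag{10}$$

Take $F(S')=\exp(-t\sum_{z\in S'}r_u(z))$, which is bounded and nonincreasing. The function $1/Z$ is nondecreasing. It is square-integrable, because the perceptron loss is at most $2BR$ on $W$, so $1/Z$ grows at most exponentially in the number of points. The Harris–FKG inequality, together with Equation 10 for the constant function 1, gives

$$\mathbb E[q_\Pi(u)F(\Pi)]\le\mathbb E[q_\Pi(u)]\;\mathbb EF(\Pi_u)=\mathbb E[q_\Pi(u)]\,\exp\big(-mP[k_u(1-e^{-tr_u})]\big).$$

Since $tr_u-t^2r_u/2\le1-e^{-tr_u}\le t$, we have $P[k_u(1-e^{-tr_u})]\ge t(\bar r-t\bar r/2-V_u)$. Rearranging and integrating over $u$, we obtain

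$$\int_W\mathbb E[q_\Pi(u)F(\Pi)]\;e^{mt(\bar r-t\bar r/2-V_u)}\,du\le1. \tag{11}$$

Here $t$, $\bar r$ and $F$ all depend on $u$.

We next return to a sample of size exactly $m$. Let $b=P[k_ue^{-tr_u}]$, so that $0\le1-b\le V_u+t\bar r$. Applying Equation 8 to the examples after the first $m$ gives

$$\mathbb E[q_\Pi(u)F(\Pi)]\ge\mathbb E[q_S(u)F(S)]\sum_{j\ge0}\Pr(N=m+j)\,b^j .$$

For $0\le j\le\sqrt m$, Stirling's bound $m!\le e\sqrt m\,(m/e)^m$ yields

$$\Pr(N=m+j)\ge \frac{e^{-j(j+1)/(2m)}}{e\sqrt m}\ge \frac{e^{-2}}{\sqrt m}.$$

Also, $\sum_{j<M}b^j\ge M/(1+M(1-b))$, because $b^M\le1/(1+M(1-b))$. With $M=\lfloor\sqrt m\rfloor+1$, these two bounds give

$$\sum_{j\ge0}\Pr(N=m+j)\,b^j\ge\frac{e^{-2}}{1+\sqrt m(1-b)}\ge e^{-2}\,e^{-mt(V_u+t\bar r)},$$

where the last step uses $\sqrt m\le mt$. Substituting in Equation 11,

$$\mathbb E_S\,\mathbb E_{u\sim Q_S}\exp\Big(mt\big[(P-P_m)r_u-2V_u-\tfrac32t\bar r\big]\Big)\le e^2 .$$

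If $\bar r>0$, choose $t_u=\sqrt{\Lambda/(m\bar r)}\ge m^{-1/2}$. If $\bar r=0$, choose $t_u=1$, and note that Equation 9 holds automatically. Whenever Equation 9 fails, the exponent above exceeds $\Lambda$. Its failure therefore has probability at most $e^{2-\Lambda}$ jointly over $(S,u)$. Markov's inequality over $S$ proves (ii). □

We next compare $Q_S$ with a $\Delta$-optimal vector. Let $\xi=\xi(S)$ be the least number, at least $d/m$, for which Equation 5 holds for all the functions

$$(r_w-r_u)_+,\qquad\min\{1,s_u\},\qquad\min\{1,\gamma s_u\}\qquad(w,u\in W).$$

Applying Lemma 4 to these three families gives $\Pr(\xi>C(\kappa+t/m))\le3e^{-t}$ for all $t>0$. Consequently,

$$\Pr(\xi\le C\kappa_\delta)\ge1-\delta/2,\qquad\mathbb E\,\xi\le C\kappa. \tag{12}$$

Define the convex function $A(u)=P_ms_u+2\lambda\|u\|^2$. By Equation 6,

$$P\min\{1,s_u\}\le2A(u)+3\xi,\qquad V_u\le P\min\{1,\gamma s_u\}\le2\gamma A(u)+3\xi. \tag{13}$$

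**Lemma 7.** *For any sample and any $\Delta$-optimal $w$, let $\Psi=\Delta+A(w)+\xi/\gamma$. Then*

$$\mathbb E_{u\sim Q_S}\big[P|r_w-r_u|+8A(u)\big]\le80\Psi .$$

*Proof.* Let $u\in W$. Since $\|w+u\|\le2R$, we have $J(w)\le J(w+u)+\Delta$. Lemma 2 and the inequality $\|w+u\|^2\le2\|w\|^2+2\|u\|^2$ then give

$$P_m(r_w-r_u)_+\le\Delta+P_ms_u+\lambda\big(\|w+u\|^2-\|w\|^2\big)\le\Delta+A(w)+A(u).$$

By Equation 6, $P(r_w-r_u)_+\le2A(u)+3\Psi$. Define

$$H(u)=Pr_u-Pr_w+12A(u),$$

and observe that $q_S(u)\propto e^{-\beta H(u)}$. The identity $|a|=2a_+-a$ gives

$$P|r_w-r_u|+8A(u)\le H(u)+6\Psi. \tag{14}$$

It remains to bound the mean of $H$. Although $H$ need not be convex, we show that it contracts toward $w$. Let $v=(w+u)/2$. We have $r_v\le1$ and $r_v\le\ell_v\le(\ell_w+\ell_u)/2$, so

$$r_v\le\tfrac12(r_w+r_u)+\min\{1,s_w\}+\min\{1,s_u\}.$$

Using Equation 13 and the convexity of $A$,

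$$H(v)\le\tfrac12H(u)+2A(u)+8A(w)+6\xi .$$

Equation 14 gives $2A(u)\le\frac14H(u)+\frac32\Psi$, and $8A(w)+6\xi\le8\Psi$. Hence $H(v)\le\frac34H(u)+10\Psi$.

The map $u\mapsto v$ sends $W$ into itself with Jacobian $2^{-d}$. Therefore

$$\int_We^{-\beta H}\ge2^{-d}e^{-10\beta\Psi}\int_We^{-3\beta H/4},$$

which says that $\mathbb E_{Q_S}e^{\beta H/4}\le2^de^{10\beta\Psi}$. By Jensen's inequality and $d/m\le\xi$,

$$\mathbb E_{Q_S}H\le40\Psi+\frac{48\,d\ln2}{\gamma m}\le74\Psi .$$

Averaging Equation 14 completes the proof. □

We can now prove the theorem. Let $w$ be $\Delta$-optimal, and write $\Gamma(w)=(P-P_m)r_w$. Note that $P_mr_w=J(w)-P_ms_w-\lambda\|w\|^2$. By Equation 6, $P\min\{1,s_w\}\le\frac43P_ms_w+3\xi$. Lemma 1 therefore gives

$$I(w)\le2J(w)-\tfrac23A(w)+2\Gamma(w)+3\xi. \tag{15}$$

Similarly, the prediction error is at most

$$Pr_w\le J(w)-\tfrac12A(w)+\Gamma(w). \tag{16}$$

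Applying Equation 6 to the positive and negative parts of $r_w-r_u$ shows that, for every $u\in W$,

$$\Gamma(w)\le(P-P_m)r_u+\gamma P|r_w-r_u|+4\xi/\gamma. \tag{17}$$

*Part (a).* Set $\Lambda=2+\ln(8/\delta)$. With probability at least $1-\delta$, both $\xi\le C\kappa_\delta$ and the conclusion of Lemma 6(ii) hold. This event does not depend on $w$, and we assume that it occurs.

By Lemma 7 and Markov's inequality, the set of $u$ with $P|r_w-r_u|+8A(u)\le160\Psi$ has $Q_S$-measure at least $\frac12$. Some such $u$ therefore also satisfies Equation 9. For this $u$, Equations 13 and 6, with $\xi\le\gamma\Psi$, give

$$V_u\le43\gamma\Psi,\qquad Pr_u\le Pr_w+160\Psi\le2J(w)+163\Psi .$$

We also have $3\sqrt{163\Psi\Lambda/m}\le20\gamma\Psi+20\Lambda/(\gamma m)$. Equations 9 and 17 now yield

$$\Gamma(w)\le266\gamma\Psi+\frac{4\xi+20\Lambda/m}{\gamma}+5\sqrt{\frac{J(w)\Lambda}{m}} .$$

If $\gamma\le1/800$, it follows that

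$$\Gamma(w)\le\tfrac13A(w)+C\left(\gamma\Delta+\frac{\kappa_\delta}{\gamma}+\sqrt{\frac{J(w)\ln(2/\delta)}{m}}\right).$$

On substitution in Equation 15, the terms in $A(w)$ cancel. Choosing $\gamma=\min\{1/800,\sqrt{\kappa_\delta/\Delta}\}$, or $\gamma=1/800$ if $\Delta=0$, proves Equation 3.

*Part (b).* Take $w=\hat w$ and average Equation 17 over $u\sim Q_S$ and over $S$. Lemma 7 and Equation 13 give $\mathbb E_{Q_S}V_u\le23\gamma\Psi$. By Lemmas 6(i) and 7,

$$\mathbb E\,\Gamma(\hat w)\le\mathbb E\big[126\gamma\Psi+4\xi/\gamma\big]\le\tfrac13\mathbb E A(\hat w)+C(\gamma\Delta+\kappa/\gamma)$$

whenever $\gamma\le1/800$, where the last step uses Equation 12. Take expectations in Equation 15, and choose $\gamma$ as before with $\kappa$ in place of $\kappa_\delta$. This proves Equation 4.

*Part (c).* Use Equation 16 instead of Equation 15 in both arguments. □

### A.6 Proof of Theorem 3

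We use the models of Appendix A.3, with the standard patterns and $\mu_T=\mu^0$.

*Part (a).* Put $\rho=\sqrt{18/(BR)}$, $M=4/\rho^2$ and $h=(d-2)\ln(1/\rho)$. For sufficiently large $BR$, we have $h\ge27$ and $c\kappa\le h/m\le\kappa\le1$.

By a volume comparison, the unit ball of $\mathbb R^{d-2}$ contains $K\ge e^h$ points at mutual distance at least $\rho$. Lifting them to a hemisphere gives unit vectors $c_1,\dots,c_K\in\mathbb R^{d-1}$ with $c_a\cdot c_b\le1-\rho^2/2$ for $a\ne b$. Let $w_b=(1,c_b)$.

An input is a set $x\subseteq\{1,\dots,K\}$ that contains each index independently with probability $p$, chosen below. For each index $a$, introduce a plain label $a$ and a split orbit $a^*$. If $a\in x$, set

$$g_a(x)=(1/n-M,\ Mc_a),\qquad g_{a^*}(x)=(2/n-M,\ Mc_a).$$

If $a\notin x$, set both vectors to $(-2,0,\dots,0)$. The product of the weight and feature norms is at most $\sqrt2(7+\sqrt2M)\le18/\rho^2=BR$. Rescaling features and weights inversely therefore meets the prescribed bounds $B$ and $R$ without changing any score.

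If $b\notin x$, every nonzero label scores at most $-1$ under $w_b$, so the hinge loss is zero by Lemma 5(iii). If $b\in x$, exact inference selects $b$ and the LP selects $b^*$. The integrality distance is then 1, and Equation 7 applies. Writing $\hat p_b$ for the fraction of training inputs that contain $b$, we obtain

$$I(w_b)=p,\qquad 2J(w_b)\le(1+8/n)\,\hat p_b .$$

The variables $\hat p_b$ are independent and identically distributed.

Suppose first that $\Delta\le h/m$, and take $p=h/(2m)\le\frac12$. Then $\Pr(\hat p_b=0)=(1-p)^m\ge e^{-h}$. With probability at least $1-1/e$, some $b$ has $\hat p_b=0$. This $w_b$ has $J(w_b)=0$, so it is a global minimizer, and

$$I(w_b)-2J(w_b)=\frac{h}{2m}\ge\frac14\Big(\frac hm+\sqrt{\Delta h/m}\Big).$$

Suppose next that $\Delta>h/m$, and take $p=\Delta$. We use the reverse Chernoff bound of Klein and Young [8]: if $p,\epsilon\in(0,\frac12]$ and $\epsilon^2pm\ge3$, then the mean of $m$ independent Bernoulli$(p)$ variables is at most $(1-\epsilon)p$ with probability at least $e^{-9\epsilon^2pm}$. Apply it with $\epsilon=\sqrt{h/(9pm)}$. With probability at least $1-1/e$, some $b$ has $\hat p_b\le p-\frac13\sqrt{\Delta h/m}$. For this $b$, we have $J(w_b)\le\hat p_b\le\Delta$, so $w_b$ is $\Delta$-optimal. For sufficiently large $n$,

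$$I(w_b)-2J(w_b)\ge\frac13\sqrt{\Delta h/m}-\frac8n\ge\frac18\Big(\frac hm+\sqrt{\Delta h/m}\Big).$$

In either case, let the rule return such a $w_b$ when one exists. Otherwise it returns $(1,0,\dots,0)$, which has zero hinge loss on every input. Then $I(\hat w)-2J(\hat w)$ is always nonnegative, and both claims follow.

*Part (b).* Let $d=1$, and use plain labels $0,1$ and one split orbit $*$. With probability $p$ the input is *hard*, meaning $g_1=1/n$ and $g_*=2/n$. Otherwise $g_1=g_*=-2$. Let $\hat p$ be the fraction of hard training inputs. For $w=1$, Lemma 5 and Equation 7 give $I(w)=p$ and $J(w)\le(\frac12+\frac4n)\hat p$.

Every weight $v\in\mathbb R$ has hinge loss at least $\frac12$ on a hard input. For $v\ge0$, this is witnessed by $\mu^1$. For $v<0$, it is witnessed by the labeling with all three triangle variables equal to 0 and all leaves equal to 1. Thus $J(v)\ge\hat p/2$ for all $v$, and $w=1$ is $(4/n)$-optimal on every sample. Taking $n\ge\max\{4/\Delta,8/\alpha\}$ completes the proof. □

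### A.7 Proof of Lemma 3

Suppose that rounding and exact inference disagree on a variable. Under $\mu_L$, the label chosen by exact inference has no more mass than the label chosen by rounding, so its mass is at most $\frac12$. This variable contributes $1/n$ to $D_1(\mu_R,\mu_I)$ and at least $1/(2n)$ to $D_1(\mu_L,\mu_I)$. Summing over all such variables proves the lemma. □
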